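# Polynomial Linearity Tests Are Not Consistent Against Smooth Transition Alternatives

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** – The standard test of linearity against a smooth transition autoregression (STAR) replaces the transition function by a Taylor polynomial. We ask whether it is consistent when the STAR model is true and its order and delay are known. It is for autoregressions of order one, but not beyond. There is an exponential STAR of order two with iid Gaussian errors for which the usual third order statistic converges in distribution, although the nonlinear term accounts for nearly all of the linear forecast error variance. A longer expansion does not restore consistency. For every Taylor order there are logistic and exponential STARs with iid, nearly Gaussian errors against which limiting power is arbitrarily close to size. With homoscedastic martingale difference errors the same holds for every polynomial test, at all delays at once.

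## 1 INTRODUCTION

### 1.1 STAR Test Methodologies

Write $z_{t-1}=(y_{t-1},\dots,y_{t-p})'$ and $\tilde z_{t-1}=(1,z_{t-1}')'$. The two-regime STAR($p$) model with delay $d\le p$ is

$$y_t=\phi'\tilde z_{t-1}+\beta'\tilde z_{t-1}F(y_{t-d},\gamma,c)+e_t,\qquad \beta\ne0,\ \gamma>0,\tag{1}$$

where

$$\text{logistic: }F(y,\gamma,c)=\frac1{1+\exp\{-\gamma(y-c)\}},\qquad \text{exponential: }F(y,\gamma,c)=\exp\{-\gamma(y-c)^2\}.$$

Under linearity $\gamma$ and $c$ are not identified. LUUKKONEN, SAIKKONEN and TERÄSVIRTA [1988] and SAIKKONEN and LUUKKONEN [1988] avoid the difficulty by expanding $F$ and testing the resulting polynomial terms. The third order version opens the modelling cycle of TERÄSVIRTA [1994], where it serves for both transition functions and selects the delay. ESCRIBANO and JORDÁ [1999] add fourth order terms. See VAN DIJK, TERÄSVIRTA and FRANSES [2002] for a survey.

It is well understood that finitely many moment conditions miss *some* alternative (NEWEY [1985], BIERENS [1990]). This motivates the consistent tests of BIERENS [1990], STINCHCOMBE and WHITE [1998] and HILL [2008]. But that argument draws the alternative from an infinite dimensional class. It does not say whether the polynomial test can miss model (1), for which it was designed.

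One such failure is classical. The first order expansion can miss a logistic change in the intercept, and LUUKKONEN *et al.* [1988] introduced the third order test to remove this defect. HILL [2004] asserts that polynomial tests remain inconsistent against STAR alternatives, and he compares them with supremum tests by simulation (HILL [2004, 2008]). The simulations of GONZÁLEZ and TERÄSVIRTA [2006], by contrast, show no loss of power relative to a supremum test. SEONG, CHO and TERÄSVIRTA [2019] study the quasi-likelihood ratio statistic instead. We know of neither a proof of consistency nor a counterexample for the third order test.

The question is delicate because the regressors are lags. Their distribution is determined by the same coefficients that define the alternative, and is not available in closed form.

### 1.2 New Results

We prove four results.

1. The third order test is consistent against every STAR(1) (Theorem 1).
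2. It is inconsistent against an exponential STAR(2) with iid Gaussian errors. For that process the usual rule selects the wrong delay with probability tending to one (Theorem 2).
3. No Taylor order gives a consistent test against logistic STARs with iid errors, nor against exponential ones (Theorem 3).
4. With homoscedastic martingale difference errors, adding further lags and arbitrary polynomial terms does not help, even if the STAR model explains 99% of the variance of the series (Theorem 4).

Thus HILL's assertion is correct, and order one is the exception.

There are limits to these results. Exact inconsistency requires finitely many equations to hold, so we do not claim that it is typical, although Theorem 2.iii gives an open set of Gaussian models on which the test is weak. Our logistic examples have non-Gaussian errors, and the logistic case with exactly Gaussian errors remains open.

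Section 2 sets out the test and Section 3 treats order one. Sections 4 and 5 contain the counterexamples. Assumptions and proofs are in the appendices.

Throughout, $\|\cdot\|_k$ is the $L_k$-norm, $\mathfrak F_t=\sigma(y_\tau:\tau\le t)$ and $F(y)=F(y,1,0)$. The letter $K$ denotes a positive constant that may change from line to line.

## 2 THE POLYNOMIAL TEST

The Taylor test of order $L$ uses the $pL$ regressors

$$w_{t-1}=\{y_{t-i}\,y_{t-d}^{\,j}:\ 1\le i\le p,\ 1\le j\le L\}.$$

One regresses the least squares residuals of the linear AR($p$) on $(\tilde z_{t-1},w_{t-1})$. The statistic $T_n$ is $n$ times the coefficient of determination. Linearity is rejected at level $\alpha\in(0,1)$ if $T_n$ exceeds the $1-\alpha$ quantile of $\chi^2(\dim w)$. More generally, a *polynomial test* takes for $w_{t-1}$ any fixed vector of polynomials in $z_{t-1}$, such that the components of $(\tilde z_{t-1},w_{t-1})$ are linearly independent.

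Let $\varepsilon_t$ and $\tilde w_{t-1}$ be the errors in the population projections of $y_t$ and $w_{t-1}$ on $\tilde z_{t-1}$. Define

$$D=E[\varepsilon_tw_{t-1}],\qquad \Sigma=E[\tilde w_{t-1}\tilde w_{t-1}'],\qquad R^2_w=\frac{D'\Sigma^{-1}D}{E\varepsilon_t^2},\qquad R^2_*=1-\frac{Ee_t^2}{E\varepsilon_t^2}.$$

Here $R_*^2$ is the share of the linear forecast error variance removed by the true model, and $R^2_w$ is the share removed by the polynomial terms.

**LEMMA 1** *Let Assumption A hold.*

*i. $T_n/n\to R_w^2$ almost surely. In particular the test is consistent if $D\ne0$.*

*ii. Suppose $D=0$ and $n^{-1/2}\sum_{t=1}^n\varepsilon_t(\tilde z_{t-1}',w_{t-1}')'$ has a centered normal limit. Let $Z\sim N(0,\Omega)$ be the limit of $n^{-1/2}\sum_{t=1}^n\varepsilon_t\tilde w_{t-1}$. Then*

$$T_n\xrightarrow{d}Z'\Sigma^{-1}Z/E\varepsilon_t^2 .$$

*The rejection probability therefore has a limit strictly below one. This limit is continuous in $(\Omega,\Sigma,E\varepsilon_t^2)$ and equals $\alpha$ when $\Omega=E[\varepsilon_t^2]\Sigma$.*

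Call a STAR process *invisible* to the test if $R_*^2>0$ and the conditions of Lemma 1.ii hold.

*Remark 1:* The $F$ version and the heteroscedasticity robust version of $T_n$ only change the normalization. They too converge in distribution under an invisible process.

*Remark 2:* At the true $(\gamma,c)$ we have $E[\varepsilon_t\beta'\tilde z_{t-1}F(y_{t-d},\gamma,c)]=R_*^2E\varepsilon_t^2$. The unexpanded score thus has a non-zero mean in every example below. The failures are caused by the expansion.

## 3 FIRST ORDER MODELS

**THEOREM 1** *Let $\{y_t\}$ be a logistic or exponential STAR(1) satisfying Assumption A. Then the Taylor test of any order $L\ge3$ is consistent.*

*Remark:* The proof counts sign changes, as in the theory of Chebyshev systems (KARLIN and STUDDEN [1966]). The omitted part of the regression function has at most four zeros, so some quartic shares its sign. With two lags its zero set is in general a transcendental curve, and the argument breaks down.

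## 4 A GAUSSIAN COUNTEREXAMPLE

Consider the exponential STAR(2) with delay one and threshold zero,

$$y_t=\eta y_{t-1}+\Big\{(b-1)y_{t-2}-\frac b\eta\,y_{t-1}\Big\}\exp\{\gamma(1-y_{t-1}^2)\}+\sigma\nu_t,\qquad \nu_t\overset{iid}\sim N(0,1).\tag{2}$$

**THEOREM 2** *Let $\Theta$ be a sufficiently small closed disc centered at $(3/2,1/2)$, and let $\sigma>0$ be sufficiently small given $\Theta$. For $0<\eta\le1/10$ and $(b,\gamma)\in\Theta$, model (2) has a unique stationary solution, which is geometrically ergodic with all moments finite. For every sufficiently small $\eta$ there exists $(b,\gamma)\in\Theta$ such that:*

*i. The process is invisible to the Taylor tests of orders $L\le3$ that use the true $p=2$ and $d=1$.*

*ii. The third order statistic computed with $d=2$ diverges. Hence minimizing the $p$-value over $d\in\{1,2\}$ selects the wrong delay with probability tending to one.*

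*Moreover:*

*iii. As $\eta\to0$, uniformly on $\Theta$, we have $R_*^2\to1$, while $R_w^2\to0$ for the Taylor test of any fixed order with $p=2$ and $d=1$.*

*Remark:* The series moves close to the cycle $(1/\eta,\,1,\,-1/\eta,\,-1)$. Limit cycles of exponential autoregressions go back to HAGGAN and OZAKI [1981]. This one obeys the linear recursion $y_t=-y_{t-2}$, so the test must find the nonlinearity in the fluctuations around it. Symmetry sets four of the six tested moments to zero. After scaling, the other two approach

$$2a-\kappa\quad\text{and}\quad1+2a-3\kappa,\qquad\text{where }\ \kappa=b-2\gamma,\quad a=\frac{\kappa^2}{2-2\gamma}.\tag{3}$$

Both vanish at $(b,\gamma)=(3/2,1/2)$, and this zero survives perturbation.

## 5 HIGHER ORDER TESTS

### 5.1 Independent Errors

A natural response to Theorem 2 is to lengthen the expansion. The next result shows that no length suffices.

**THEOREM 3** *Fix either transition function, an order $L\ge1$, a level $\alpha$ and $\epsilon>0$. There is a stationary, geometrically ergodic STAR(3) with $d=1$ and the following properties.*

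*i. Its errors are iid with mean zero, a smooth positive density and all moments finite. Their law is within $\epsilon$ of $N(0,1)$ in total variation.*

*ii. It is invisible to the Taylor test of order $L$ that uses the true $p$ and $d$. The limiting rejection probability is below $\alpha+\epsilon$.*

*Remark:* The threshold lies far in the tail, and is reached essentially only through certain pairs of consecutive outliers. Their sizes control $2L+3$ of the $3L+4$ orthogonality conditions. The others are controlled by the linear fit and the cumulants of the ordinary errors.

### 5.2 General Polynomial Tests

In practice the test is often repeated over delays, as in HILL [2008]. One may also include all cross products, as in TSAY [1986] and TERÄSVIRTA, LIN and GRANGER [1993]. With martingale difference errors a single process escapes all of these tests.

**THEOREM 4** *Fix either transition function, integers $p\ge2$ and $M\ge2$, a level $\alpha$ and $\epsilon>0$. There is a bounded, stationary and ergodic STAR(2) with $d=1$ and the following properties.*

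*i. $E[e_t\mid\mathfrak F_{t-1}]=0$, and $E[e_t^2\mid\mathfrak F_{t-1}]$ is a positive constant smaller than $\epsilon\operatorname{Var}(y_t)$.*

*ii. $E[y_t\,q(y_{t-1},\dots,y_{t-p})]=0$ for every polynomial $q$ of degree at most $M$.*

*iii. It is invisible to every polynomial test of degree at most $M$ in $p$ lags. Each has limiting rejection probability below $\alpha+\epsilon$.*

*Remark:* The construction starts from a process that is random forward in time and deterministic backward in time. Such reversals of chaotic maps are familiar (BARTLETT [1990]), as is the proximity of linear and nonlinear processes (BICKEL and BÜHLMANN [1996]). We perturb the process into an exact STAR and make the moments vanish exactly.

## 6 CONCLUSION

The Taylor test is usually justified by assuming that the alternative is a smooth transition autoregression. That assumption guarantees consistency when there is one lag. With more lags it does not, even when the order and delay are known. The standard test fails against a Gaussian model, every longer expansion fails against a model with iid errors, and every polynomial test fails against a model with martingale difference errors. The case for tests that keep the transition function, such as that of HILL [2008], therefore holds inside the STAR family itself.

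## Appendix A: Assumptions

**Assumption A.1** $\{y_t\}$ satisfies (1), and is strictly stationary and ergodic.

**Assumption A.2** $E[e_t\mid\mathfrak F_{t-1}]=0$ and $E[e_t^2\mid\mathfrak F_{t-1}]>0$ almost surely.

**Assumption A.3** The second moment matrix of $(\tilde z_{t-1}',w_{t-1}')'$ is finite and non-singular.

## Appendix B: Proofs of Main Results

**Proof of Lemma 1.** Let $\hat w_{t-1}$ be the sample residual of $w_{t-1}$ on $\tilde z_{t-1}$. Then $T_n=n\hat D'\hat\Sigma^{-1}\hat D/\hat\sigma^2$, where $\hat D=n^{-1}\sum\varepsilon_t\hat w_{t-1}$, $\hat\Sigma=n^{-1}\sum\hat w_{t-1}\hat w_{t-1}'$ and $\hat\sigma^2$ is the null residual variance. The ergodic theorem gives (i).

For (ii), $\hat w_{t-1}-\tilde w_{t-1}$ is an $o_p(1)$ matrix times $\tilde z_{t-1}$, so $\sqrt n\hat D\xrightarrow{d}Z$. The limiting quadratic form has no positive atom, and falls below any positive number with positive probability. ∎

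**Proof of Theorem 1.** After an affine change of $y_{t-1}$ to a variable $s$, we have $E[\varepsilon_t\mid\mathfrak F_{t-1}]=r(s)$ with $r=\ell_1F-\ell_2$. Here $\ell_1,\ell_2$ are affine and $\ell_1\ne0$. We claim that $r$ has at most four zeros.

In the logistic case $(1+e^{-s})r=\ell_1-\ell_2-\ell_2e^{-s}$. If $\ell_2=0$ this has at most one zero. Otherwise its second derivative has at most one zero, and Rolle's theorem allows at most three.

In the exponential case with $\ell_1$ constant, $r''$ has two zeros, so $r$ has at most four. Otherwise scale $r$ so that $\ell_1=s-s_0$, and put $g=\ell_1F$. The derivative $g'=\{1-2s(s-s_0)\}F$ is negative, positive and negative on three consecutive intervals, with $s_0$ in the middle one. Now $g''$ has at most three zeros, and by Rolle's theorem it has one in each interval. So $g'$ takes any value at most twice on each interval.

If $\ell_2$ has non-negative slope, $r'$ thus has at most two zeros. If the slope is negative, then either $r<0$ on $(-\infty,s_0)$ or $r>0$ on $(s_0,\infty)$, according to the sign of $\ell_2(s_0)$. On the remaining half-line $r'$ has at most two zeros. This proves the claim.

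Choose a polynomial $q$ of degree at most four that changes sign exactly where $r$ does, with $rq>0$ wherever $r\ne0$. By Assumption A.3 the support of $s$ has at least five points, so $E[\varepsilon_tq(s)]>0$. Hence $D\ne0$. ∎

**Proof of Theorem 2.**

**Step 1 (moments and symmetry).** Since $\sqrt e/2<0.83$, we may assume $0<(b-1)e^\gamma\le0.85$ on $\Theta$. The regression function is then bounded in modulus by $K/\eta+0.1|y_{t-1}|+0.85|y_{t-2}|$, so Lemma C.1 applies.

Put $U_t=\eta y_t$. By Minkowski's inequality every $\|U_t\|_k$ is bounded uniformly in $(\eta,b,\gamma)$. The same is true of $P_t=\eta y_ty_{t-1}$, because (2) gives

$$|P_t|\le U_{t-1}^2+K(1+|U_{t-2}|)+\sigma|\nu_tU_{t-1}|.$$

Write $(x,s,y)=(y_{t-2},y_{t-1},y_t)$. The regression function is odd, so by uniqueness the stationary law is symmetric. Hence $\varepsilon=y-a_1s-a_2x$ has no intercept, and is orthogonal to all monomials of even degree. For (i) it remains to solve

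$$E[\varepsilon s^3]=E[\varepsilon xs^2]=0.\tag{4}$$

**Step 2 (large and small values alternate).** Fix $\sigma$. Take any sequence $\eta\to0$ along which $(b,\gamma)$ converges in $\Theta$. Put $\ell=\{\gamma^{-1}\log(1/\eta)\}^{1/2}$ and $J_t=by_t+(1-b)U_{t-1}$. Then

$$y_{t+1}=U_t-J_t\exp\{\gamma(1+\ell^2-y_t^2)\}+\sigma\nu_{t+1}.\tag{5}$$

Given the past, $y_t$ has a density bounded by $1/\sigma$. So with probability tending to one,

$$\big||y_t|-\ell\big|>\ell^{-1/2},\qquad|J_t|>\ell^{-1},\qquad|U_{t-1}|,\ |U_t|,\ |\nu_{t+1}|<\ell^{1/2}.$$

On this event $|\ell^2-y_t^2|\ge\ell^{-1/2}\max(\ell,|y_t|)$. For large $\ell$ there are two cases.

- If $|y_t|<\ell$, the middle term of (5) has modulus at least $\ell^{-1}e^{\gamma\sqrt\ell}$, and so $|y_{t+1}|>\ell$.
- If $|y_t|>\ell$, its modulus is at most $K|y_t|e^{-\gamma|y_t|/\sqrt\ell}\le K\ell e^{-\gamma\sqrt\ell}$. So $y_{t+1}=U_t+\sigma\nu_{t+1}+o(1)$ and $|y_{t+1}|<\ell$.

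Let $A_t=\{|y_t|>\ell\}$. We have shown that $P(A_t\,\triangle\,A_{t+1}^c)\to0$, and hence $P(A_t)\to1/2$. With $H$ as in Lemma C.3, on $A_0$ we have

$$y_1=U_0+\sigma\nu_1+o_p(1),\qquad U_2=-H(U_0,\nu_1)+o_p(1),\qquad y_3=U_2+\sigma\nu_3+o_p(1).$$

The law of $U_0$ given $A_0$ is symmetric and tight, and equals that of $U_2$ given $A_2$. Along a subsequence, therefore, conditionally on $A_0$,

$$(\eta y_0,\ y_1,\ \eta y_2,\ y_3)\xrightarrow{d}(\xi_0,\ Y,\ -\xi_1,\ -\xi_1+\sigma\nu^*).\tag{6}$$

Here $Y=\xi_0+\sigma\nu$ and $\xi_1=H(\xi_0,\nu)$. The variables $\xi_0,\nu,\nu^*$ are independent, the last two are standard normal, and $\xi_1$ has the law of $\xi_0$. Thus Lemma C.3 applies.

**Step 3 (limiting moments).** Every scaled monomial below is a polynomial in the $U_t$ and $P_t$, hence uniformly integrable. Its expectation converges to the average over the two phases $(x,s,y)=(y_0,y_1,y_2)$ and $(y_1,y_2,y_3)$ of (6). With $m_k=E\xi_0^k$,

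$$\begin{aligned}
2\eta^2Es^2&\to m_2, & 2\eta^2Exy&\to-E\xi_0\xi_1, & 2\eta Exs&\to EY(\xi_0-\xi_1),\\
2\eta^4Es^4&\to m_4, & 2\eta^3Es^3y&\to m_4, & 2\eta^3Exs^3&\to-EY\xi_1^3,\\
2\eta^4Ex^3y&\to-E\xi_0^3\xi_1,\quad & 2\eta^2Ex^2s^2&\to EY^2(\xi_0^2+\xi_1^2),\quad & 2\eta^2Exs^2y&\to-EY^2\xi_0\xi_1-EY\xi_1^3 .
\end{aligned}$$

The normal equations give $a_2\to-\varrho$ and $a_1/\eta\to\mu$, where

$$\varrho=E\xi_0\xi_1/m_2,\qquad \mu=(1+\varrho)EY(\xi_0-\xi_1)/m_2 .$$

Consequently

$$\begin{aligned}
2\eta^3E[\varepsilon s^3]&\to D_1=(1-\mu)m_4-\varrho EY\xi_1^3,\\
2\eta^2E[\varepsilon xs^2]&\to D_2=-EY^2\xi_0\xi_1-(1-\mu)EY\xi_1^3+\varrho EY^2(\xi_0^2+\xi_1^2),\\
2\eta^4E[\varepsilon x^3]&\to D_3=\varrho m_4-E\xi_0^3\xi_1,\\
2\eta^2E[\varepsilon^2]&\to D_4=(1-\varrho^2)m_2 .
\end{aligned}$$

**Step 4 (small $\sigma$).** Substitute $Y=\xi_0+\sigma\nu$ and $\xi_1=\xi_0+\Delta$, and apply Lemma C.3. We have $m_2,m_4=1+O(\sigma)$ and, up to $O(\sigma^3)$,

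$$\varrho=1-a\sigma^2,\qquad\mu=-2(\kappa-a)\sigma^2,\qquad EY\xi_1^3=m_4+3(\kappa-a)\sigma^2,$$

$$EY^2\xi_0^2=m_4+\sigma^2,\qquad EY^2\xi_0\xi_1=m_4+(1-3a+2\kappa)\sigma^2,\qquad EY^2\xi_1^2=m_4+(1-4a+4\kappa)\sigma^2 .$$

Therefore

$$\sigma^{-2}(D_1,D_2,D_3,D_4)=(2a-\kappa,\ 1+2a-3\kappa,\ 2a,\ 2a)+O(\sigma).\tag{7}$$

The error is uniform over $\Theta$ and over all subsequential limits. Let $\Psi(b,\gamma)$ be the pair in (3). Since the sequence in Step 2 was arbitrary,

$$\limsup_{\eta\to0}\ \sup_\Theta\Big|2\sigma^{-2}\big(\eta^3E[\varepsilon s^3],\ \eta^2E[\varepsilon xs^2]\big)-\Psi\Big|\le K\sigma .$$

At $(3/2,1/2)$ we have $\kappa=1/2$, $a=1/4$ and $\Psi=0$. The map $(b,\gamma)\mapsto(a,\kappa)$ is a local diffeomorphism there, and $\Psi$ is an invertible affine function of $(a,\kappa)$. The moments in (4) are continuous on $\Theta$ by Lemma C.1. Lemma C.2 now solves (4) for small $\sigma$ and then small $\eta$. The central limit theorem comes from Lemma C.1. Since $z_t$ has a positive density, Assumption A.3 holds and $R_*^2>0$. This proves (i).

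By (7), $D_3>0$. The test with $d=2$ contains the regressor $x^3$, so (ii) follows from Lemma 1.

**Step 5 (part iii).** By (7), $E\varepsilon^2\to\infty$ uniformly on $\Theta$, so $R_*^2\to1$.

Even monomials are orthogonal both to $\varepsilon$ and to odd monomials, so only odd ones enter $R_w^2$. Scale these as $\eta x$, as $(\eta s)^j$ with $j$ odd, and as $x(\eta s)^j$ with $j\ge2$ even. In the limit $\eta x$ and $\eta\varepsilon$ vanish in the second phase. In the first phase they equal $\xi_0$ and $\varrho\xi_0-\xi_1$, which are orthogonal. The other regressors vanish in the first phase, and are distinct monomials in $(Y,\xi_1)$ in the second. So all covariances with $\eta\varepsilon$ tend to zero, while $2\eta^2E\varepsilon^2\to D_4>0$.

It remains to check that the limiting Gram matrix is non-singular. The map $H(\xi,\cdot)$ is analytic and non-constant, so $\xi_1$, and hence $\xi_0$, has a density. Thus $(\xi_0,Y)$ has a density. So does $(Y,\xi_1)$, because $\xi_1=\{bY+(1-b)\xi_0\}e^{\gamma(1-Y^2)}$ with $b\ne1$. ∎

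**Proof of Theorem 3.** Let $\rho=1/4$. Write $z_{t-1}=(s,x_1,x_2)'$ and $X=\rho^2x_2$. Let $Q$ be the span of the components of $\tilde z_{t-1}s^j$, $0\le j\le L$.

Until Step 6 we work under the linear model $y_t=\rho y_{t-1}+e_t$. There

$$s=e_{t-1}+\rho e_{t-2}+X,\qquad e_{t-2}=x_1-\rho x_2,$$

and the three summands of $s$ are independent.

**Step 1 (the ordinary errors).** Choose smooth functions $\chi_3,\dots,\chi_{L+2}$ supported in $[-1,1]$, with $\int x^j\chi_k(x)\,dx=1(j=k)$ for $0\le j\le L+2$. Let $\varphi$ be the standard normal density. For small $\omega\in\mathbb R^{L+1}$ define

$$f_\omega=\varphi+\sum_{k=3}^{L+1}\omega_k\chi_k+\omega_*\chi_{L+2},\qquad v=x_1-\rho s+\omega_1+\omega_2s .$$

Here $\omega_*=0$ in the logistic case, and $\omega_*$ is a small non-zero constant in the exponential case. Write $E_\omega$ for expectation when the errors have density $f_\omega$.

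Let $C$ be the cumulant generating function of $s$, and $k_j$ its cumulants. Then

$$E_\omega[ve^{\lambda s}]=e^{C(\lambda)}\{C'(\rho\lambda)-(\rho-\omega_2)C'(\lambda)+\omega_1\}.$$

So $\Psi_2(\omega)=(E_\omega[vs^j])_{j=0}^L$ is a unit triangular matrix, continuous in $\omega$, times the vector

$$\big(\omega_1,\ \ \omega_2k_2,\ \ \{(\rho^j-\rho+\omega_2)k_{j+1}\}_{j=2}^L\big).$$

For $3\le j\le L+1$, the number $(1-\rho^j)k_j$ is the $j$th cumulant of $f_\omega$. It equals $\omega_j$ plus a polynomial in $\omega_3,\dots,\omega_{j-1}$ that vanishes at zero. Hence $\Psi_2(0)=0$, and its Jacobian at zero is non-singular.

**Step 2 (a non-singular matrix).** We claim that if $A$ and $B$ are polynomials and

$$E_0\big[F(\tau+X)\{A(\tau+X)+XB(\tau+X)\}\big]=0\quad\text{for all real }\tau,\tag{8}$$

then $A=B=0$.

In the logistic case $X$ is centered normal, with variance $V$ say. Integration by parts and completeness of the normal location family give $FA+V(FB)'=0$. That is, $A+VB'+V(1-F)B=0$. Since $F$ is not rational, $B=0$, and then $A=0$.

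In the exponential case multiply (8) by $e^{\lambda\tau}$ and integrate. This gives $\bar A\psi=\bar B\psi'$, where $\psi(\lambda)=E_0e^{-\lambda X}$ and $\bar A,\bar B$ are polynomials of the same degrees as $A,B$. If $B\ne0$, every complex zero of $\psi$ is a zero of $\bar B$. The moment generating function of $f_0$ is entire of order at most two, and $f_0$ is not normal. By Hadamard's factorization theorem it has a zero $\lambda_0\ne0$. Then $\psi$ vanishes at $-\lambda_0\rho^{-k}$ for all $k\ge2$. Hence $B=0$, and again $A=0$.

Let $N=2L+3$. Let $q_1,\dots,q_N$ be the functions of $(\tau,X)$ given by $\tau^j$ for $0\le j\le L+1$ and $X\tau^j$ for $0\le j\le L$. By the claim there are $\tau_1<\dots<\tau_N$ for which the matrix

$$\Lambda(\omega)=\big(E_\omega[F(\tau_i+X)q_k(\tau_i+X,X)]\big)_{k,i}$$

is non-singular at $\omega=0$. It is continuous in $\omega$.

**Step 3 (outliers).** Let the threshold $c$ be large, and put

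$$\pi=\exp(-c^{1/4}),\qquad\eta=\pi^{4N+1},\qquad\delta=c^{-2L-2}.$$

For $\vartheta$ in the unit ball of $\mathbb R^N$ and $i=1,\dots,N$, let $e_t$ take the value

$$a_i=c/2+\sqrt c\,\tau_i\ \text{ with probability }\pi^{N+i},\qquad b_i=c+\tau_i+\delta\vartheta_i-\rho a_i\ \text{ with probability }\pi^{3N+1-i}.$$

Otherwise let $e_t=g_t$, where the $g_t$ are iid with density $f_\omega$. Note that $a_i=c/2+O(\sqrt c)$ and $b_i=7c/8+O(\sqrt c)$. As $c\to\infty$, the effect of the outliers on $y_t$ tends to zero in every $L_k$. Define

$$u=s-X-c-\frac{x_1-\rho x_2-c/2}{\sqrt c},\qquad h=uF(s-c).$$

The function $u$ is affine in $z_{t-1}$, and $1,s,X,u$ span all affine functions. Hence $Q$ has the basis

$$q_k(s-c,X)\quad(1\le k\le N),\qquad us^j\quad(0\le j\le L).$$

**Step 4 (only matched pairs matter).** Call a quantity *negligible* if it is $O(\eta c^{-k})$ for every $k$, uniformly in $(\vartheta,\omega)$. Let $q$ be a basis function. We show that the contribution to $E[hq]$ is negligible outside the events $\{e_{t-2}=a_i,\ e_{t-1}=b_i\}$.

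Let $G=\sum_{k\ge0}\rho^k|g_{t-1-k}|$. Then $P(G>c^{1/3})\le K\exp(-c^{2/3}/K)$, so by the Cauchy-Schwarz inequality this event contributes negligibly. On its complement $|uq|=O(c^{L+2})$. Both transition functions satisfy $0\le F(x)\le\min(1,e^{x+1})$. There are three cases.

- *Either $e_{t-1}$ is none of the $b_i$, or $e_{t-2}$ is not an outlier.* Then $s/c$ is at most $\frac12+\frac78\cdot\frac13+o(1)$ or $\frac78(1+\frac1{12})+o(1)$, respectively. So $F(s-c)\le e^{-c/25}$ for large $c$.
- *$e_{t-1}=b_i$, and $e_{t-2}$ is some $b_j$, or some $a_j$ with $j>i$.* This has probability $O(\pi\eta)$.
- *$e_{t-1}=b_i$ and $e_{t-2}=a_j$ with $j<i$.* This has probability at most $\eta\pi^{1-N}$. The probability that, in addition, an outlier occurs among the $\lceil\log c\rceil$ errors before $e_{t-2}$ is $O(\eta\pi^2\log c)$. If none occurs, then $|X|\le c^{1/3}+O(1)$. Thus $s-c=-\rho(\tau_i-\tau_j)\sqrt c+O(c^{1/3})$, and $F(s-c)\le\exp(-\sqrt c/K)$.

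Each case contributes negligibly. The $i$th matched event has probability exactly $\eta$ and is independent of $X$. On it,

$$u=\delta\vartheta_i,\qquad s-c=\tau_i+\delta\vartheta_i+X .$$

**Step 5 (the limiting equations).** Put $r=h-\eta\delta c^{-L-2}v$. By Step 4 and $E[vq_k(s-c,X)]=O(c^{L+1})$,

$$(\eta\delta)^{-1}E[r\,q_k(s-c,X)]\to(\Lambda(\omega)\vartheta)_k.\tag{9}$$

Step 4 also gives $E[hus^j]=O(\eta\delta^2c^L)$. Moreover $u/c\to-1$ in every $L_k$. Hence

$$(\eta\delta)^{-1}c^{L+1}E[r\,us^j]=O(\delta c^{2L+1})-c^{-1}E[vus^j]\to E_\omega[vs^j].\tag{10}$$

Both limits hold as $c\to\infty$, uniformly for $(\vartheta,\omega)$ in a small closed ball $\mathcal B$ about the origin. The limit map $(\Lambda(\omega)\vartheta,\Psi_2(\omega))$ vanishes at the origin and has a non-singular Jacobian there. Fix $c$ so large that the error in (9) and (10) is below half the tolerance given by Lemma C.2 for $\mathcal B$.

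**Step 6 (the STAR process).** Replace each outlier atom by a normal component with the same mean and a small variance. As that variance tends to zero the linear process converges in every $L_k$, uniformly on $\mathcal B$. Fix the variance small enough that the error stays below three quarters of the tolerance. Now consider

$$y_t=\rho y_{t-1}+\beta_0\,h(z_{t-1})+e_t.$$

For $\beta_0>0$ this is a STAR(3) with $d=1$, $\gamma=1$ and threshold $c$, once $Ee_t$ is moved into the intercept. For $\beta_0$ in a small interval $[0,\bar\beta]$ Lemma C.1 applies. So the left sides of (9) and (10) are jointly continuous in $(\vartheta,\omega,\beta_0)$. By Lemma C.2, for every small $\beta_0>0$ there is a point of $\mathcal B$ at which $E[rq]=0$ for all $q\in Q$.

At that point $\varepsilon_t=e_t-Ee_t+\beta_0r(z_{t-1})$ and $D=0$. Since $z_t$ has a positive density and $h$ is not affine, the process is invisible.

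The sequence $(e_t-Ee_t)\tilde w_{t-1}$ is a martingale difference with variance $\operatorname{Var}(e_t)\Sigma$. By Lemma C.1, the remainder $\beta_0r\tilde w_{t-1}$ has long-run variance $O(\beta_0^2)$, and $\Sigma^{-1}$ stays bounded. Hence $\Omega-E[\varepsilon_t^2]\Sigma\to0$ as $\beta_0\to0$, and Lemma 1 gives (ii). Part (i) holds when $\omega_*$ and $\mathcal B$ are small and $c$ is large. ∎

**Proof of Theorem 4.**

**Step 1 (a Markov chain).** Define

$$G_0(s)=F(s)-\tfrac12-s\{F(1)-\tfrac12\}\quad\text{(logistic)},\qquad G_0(s)=s\{F(s)-F(1)\}\quad\text{(exponential)}.$$

In both cases $-1,0,1$ are simple zeros. Let $G=BG_0$ with $B$ large. For $i=-1,0,1$, the function $G$ has an inverse branch $g_i$ on $[-3,3]$ with $|g_i-i|\le K/B$ and $|g_i'|\le K/B$.

Fix $\kappa\in(0,1)$. Given three points $a=(a_{-1},a_0,a_1)$ and a number $u$, let $\pi_i(a,u)$ be the weights on these points with total mass one, mean $\kappa u$ and variance $1-\kappa$. At $a=(-1,0,1)$ and $u=\pm1$ they are, in some order,

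$$\tfrac12(1+\kappa^2),\qquad\kappa(1-\kappa),\qquad\tfrac12(1-\kappa)^2.$$

So for a small $\epsilon_1>0$ they are Lipschitz and bounded away from zero when $|a_i-i|\le\epsilon_1$ and $\big||u|-1\big|\le\epsilon_1$.

Let $W$ be the vector of all monomials of degree at most $M$ in $p$ variables. The state is $(x_0,\dots,x_p,u)=(y_t,\dots,y_{t-p},u_t)$, with $|x_j|\le2$ and $\big||u|-1\big|\le\epsilon_1$. For $\delta\in[0,\frac12]$ and a small vector $\theta$, draw an independent fair sign $v$ and set

$$u^{(i)}=v+\theta'W(g_i(x_0),x_0,\dots,x_{p-2}),\qquad a_i=g_i(x_0+\delta u^{(i)}).$$

With probability $\pi_i(a,u)$ put $(y_{t+1},u_{t+1})=(a_i,u^{(i)})$.

By construction $G(y_t)-y_{t-1}=\delta u_t$. So for $\delta>0$,

$$y_t=\frac\kappa\delta\{G(y_{t-1})-y_{t-2}\}+e_t,\qquad E[e_t\mid\mathfrak F_{t-1}]=0,\quad E[e_t^2\mid\mathfrak F_{t-1}]=1-\kappa.$$

This is a STAR(2) with $d=1$.

**Step 2 (ergodicity).** Use the distance $\mathrm d=\sum_j4^{-j}|x_j-\bar x_j|+B|u-\bar u|$. Couple two copies of the chain with the same $v$ and maximally coupled branches. If $|\theta|\le1$, then

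$$|u^{(i)}-\bar u^{(i)}|\le K|\theta|\,\mathrm d,\qquad|a_i-\bar a_i|\le K\mathrm d/B,$$

and the branches differ with probability at most $K\mathrm d/B$. When they differ, the new $y$ values differ by at most $4$ and the new $u$ values by at most $K|\theta|$. The expected new distance is therefore at most

$$\big\{\tfrac14+K/B+KB|\theta|\big\}\,\mathrm d,$$

with $K$ free of $B$. Fix $B$ large, and then restrict $\theta$ to a ball so small that this is at most $\mathrm d/2$.

The chain then has a unique invariant law, and its stationary version is ergodic. For Lipschitz $f$, the $n$-step conditional mean of $f$ is within $K2^{-n}$ of its stationary mean, uniformly in the state and in $(\theta,\delta)$. So Poisson's equation has a bounded solution, which yields the central limit theorem (GORDIN and LIFŠIC [1978]). The same bound shows that stationary means and long-run variances are continuous in $(\theta,\delta)$.

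**Step 3 (no polynomial relation).** Let $\delta=0$. Then $y_{t-k}=G^k(y_t)$, the $k$th iterate, so $y_t$ determines all past branches. Any given sequence of $n$ branches has probability at most $(\sup_i\sup\pi_i)^n\to0$. Hence $y_t$ has no atoms.

Suppose a polynomial satisfies $q(z_t)=0$ almost surely. Then $q(s,G(s),\dots,G^{p-1}(s))$ vanishes at uncountably many real $s$. By analytic continuation it vanishes at all complex $s$ outside the closed countable set where some iterate is undefined.

The function $G$ is transcendental and meromorphic. By Picard's theorem, for all but countably many $x$ the polynomial $q(\cdot,x,G(x),\dots,G^{p-2}(x))$ thus has infinitely many roots, namely the solutions of $G(s)=x$. Its coefficients must vanish, and induction on $p$ gives $q=0$. So $\Gamma(\theta)=E_{\theta,0}[W(z_t)W(z_t)']$ is positive definite.

**Step 4 (solving the moment equations).** Let $\Phi(\theta,\delta)=E_{\theta,\delta}[u_tW(z_t)]$. When $\delta=0$, the sign $v$ drawn at time $t$ is independent of $\{y_\tau:\tau\le t\}$. Hence $\Phi(\theta,0)=\Gamma(\theta)\theta$.

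On any small sphere about zero, $\theta'\Phi(\theta,\delta)>0$ therefore holds for all sufficiently small $\delta$. By Brouwer's theorem there are $\theta_\delta$, tending to zero with $\delta$, such that $\Phi(\theta_\delta,\delta)=0$. Since $E[y_{t+1}W(z_t)]=\kappa\Phi$, this proves (ii). In particular $\varepsilon_t=y_t$ and $D=0$. Assumption A.3 holds for small $\delta$ by Step 3 and continuity.

At $(\theta,\delta)=(0,0)$ the variable $u_t$ is a fair sign independent of $\mathfrak F_t$. There $\{y_t\}$ is a martingale difference with constant conditional variance $\kappa^2+1-\kappa$. So the long-run variance of $y_tW(z_{t-1})$ is $E[y_t^2]\Gamma(0)$. By continuity, the eigenvalues of $(E[\varepsilon_t^2]\Sigma)^{-1}\Omega$ at $(\theta_\delta,\delta)$ tend to one, uniformly over the tests in (iii). Lemma 1 gives the bound on the rejection probability.

Finally, $Ee_t^2/\operatorname{Var}(y_t)\to(1-\kappa)/(\kappa^2+1-\kappa)$ as $\delta\to0$. Taking $\kappa$ near one proves (i) and $R_*^2>0$. ∎

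## Appendix C: Supporting Lemmata

**LEMMA C.1** *Let $y_t=m(z_{t-1})+e_t$, where $m$ is continuous and $|m(z)|\le K+\sum_ik_i|z_i|$ with $k_i\ge0$ and $\sum_ik_i<1$. Let the $e_t$ be iid with a continuous positive density and all moments finite.*

*i. There is a unique stationary solution. It is geometrically ergodic with all moments finite, and $z_t$ has a positive density. Polynomially bounded functions of $(y_t,z_{t-1})$ satisfy the central limit theorem.*

*ii. Suppose $m$ and the error density are jointly continuous in their arguments and a parameter in a compact set. Suppose also that the bounds on $m$ and on the error moments are uniform. Then the means of continuous polynomially bounded functions are continuous in the parameter, and their long-run variances are uniformly bounded.*

**LEMMA C.2** *Let $\Psi$ map a neighborhood of $x_0\in\mathbb R^k$ into $\mathbb R^k$. Suppose $\Psi(x_0)=0$, and $\Psi$ is differentiable at $x_0$ with non-singular Jacobian $J$. For every sufficiently small closed ball about $x_0$ there is a positive tolerance such that any continuous map uniformly within that tolerance of $\Psi$ has a zero in the ball.*

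**LEMMA C.3** *Let $\Theta$ be as in Theorem 2, and for $(b,\gamma)\in\Theta$ define*

$$H(\xi,\nu)=(\xi+b\sigma\nu)\exp\{\gamma(1-(\xi+\sigma\nu)^2)\}.$$

*Suppose $\nu\sim N(0,1)$ is independent of $\xi_0$, and $\xi_1=H(\xi_0,\nu)$ has the law of $\xi_0$. Put $\Delta=\xi_1-\xi_0$, and let $a,\kappa$ be as in (3). As $\sigma\to0$, both $|\xi_0|-1$ and $\Delta$ are $O(\sigma)$ in every $L_k$. Up to $O(\sigma^3)$,*

$$E\Delta^2=2a\sigma^2,\qquad E[\sigma\nu\Delta]=\kappa\sigma^2,\qquad E[\xi_0\Delta]=-a\sigma^2,\qquad E[\xi_0^3\Delta]=-3a\sigma^2 .$$

*All bounds are uniform over $\Theta$ and over such laws.*

**Proof of Lemma C.1.** Add a lag if necessary, so that the functions considered depend only on the state $z_t$. Choose $\lambda<1$ with $\sum_ik_i\lambda^{-i}\le1$, and put $V(z)=\max_i\lambda^i|z_i|$. Then

$$V(z_t)\le\lambda V(z_{t-1})+K+|e_t|.$$

So each $1+V^k$ satisfies a geometric drift condition. The $p$-step transition density is continuous and positive, which gives minorization on compact sets. Both conditions are uniform in the parameter.

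Under drift and minorization, Harris' theorem gives a unique invariant law and geometric convergence in the $(1+V^k)$-weighted norm. Its constants depend only on those two conditions (HAIRER and MATTINGLY [2011]). The central limit theorem then holds for functions whose square is bounded by a multiple of $1+V^k$ (MEYN and TWEEDIE [1993: Theorem 17.0.1]).

Uniform geometric convergence bounds the long-run variances. It also exhibits each stationary mean as a uniform limit of $n$-step means, which are continuous in the parameter. ∎

**Proof of Lemma C.2.** If the radius $R$ is small, then $|x-x_0-J^{-1}\Psi(x)|\le R/2$ on the ball. Let $\tilde\Psi$ be continuous with $|J^{-1}(\tilde\Psi-\Psi)|\le R/2$. Then $x\mapsto x-J^{-1}\tilde\Psi(x)$ maps the ball into itself, and Brouwer's theorem applies. ∎

**Proof of Lemma C.3.**

**Step 1 (concentration).** Let $H_0(\xi)=\xi e^{\gamma(1-\xi^2)}$ and $\mathcal N=\{0.9\le|\xi|\le1.1\}$. Note that $H_0(\pm1)=\pm1$. At $\gamma=1/2$ we have $|H_0|\le1$ everywhere and $|H_0'|<0.22$ on $\mathcal N$. We may therefore assume on $\Theta$ that $|H_0|\le1.05$, that $|H_0'|\le1/4$ on $\mathcal N$, and that $b\ge1$ and $\gamma\ge0.45$. Since

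$$H(\xi,\nu)=H_0(\xi+\sigma\nu)+(b-1)\sigma\nu\exp\{\gamma(1-(\xi+\sigma\nu)^2)\},\tag{11}$$

we have $|H(\xi,\nu)-H_0(\xi)|\le K\sigma|\nu|$.

Extend $(\xi_0,\xi_1)$ to a stationary chain. From $\mathcal N$ it exits in one step with probability at most $2\exp\{-1/(K\sigma^2)\}$.

Call a step *favorable* if $\operatorname{sign}(\xi)\nu\in[1,2]$, where $\operatorname{sign}(0)=1$. This has conditional probability above $0.13$. For small $\sigma$ a favorable step preserves $\mathcal N$, and from any state it gives $|H|\le1.1$. If $|\xi|<0.9$ it also gives $|H|\ge1.04(|\xi|+\sigma)$. So for some $n=O(\log(1/\sigma))$, any $n$ favorable steps end in $\mathcal N$. They occur with probability at least $\sigma^K$.

By stationarity, $P(\xi_0\notin\mathcal N,\xi_n\in\mathcal N)=P(\xi_0\in\mathcal N,\xi_n\notin\mathcal N)$. Hence

$$\sigma^KP(\xi_0\notin\mathcal N)\le2n\exp\{-1/(K\sigma^2)\},$$

and $P(\xi_0\notin\mathcal N)$ is smaller than any power of $\sigma$. With $\zeta_j=|\xi_j|-1$,

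$$|\zeta_1|\le\tfrac14|\zeta_0|+K\sigma|\nu|+K\,1(\xi_0\notin\mathcal N).$$

All moments are finite because $|\xi_1|\le1.05+K\sigma|\nu|$. Stationarity and Minkowski's inequality give $\|\zeta_0\|_k=O(\sigma)$.

**Step 2 (expansion).** Let $S=\operatorname{sign}(\xi_0)$ and $\lambda=1-2\gamma$. By (11) and Taylor's theorem,

$$S\xi_1-1=\lambda\zeta_0+\kappa\sigma S\nu+O(\zeta_0^2+\sigma^2\nu^2).$$

The left side is $O(\sigma)$ in every $L_k$. So it equals $\zeta_1$ outside an event whose probability is smaller than any power of $\sigma$. Also $S\nu$ is standard normal and independent of $\zeta_0$. Taking second moments,

$$E\zeta_0^2=\frac{\kappa^2\sigma^2}{1-\lambda^2}+O(\sigma^3).$$

Next, $S\Delta=(\lambda-1)\zeta_0+\kappa\sigma S\nu+O(\sigma^2)$ in every $L_k$. Up to $O(\sigma^3)$ this gives $E[\sigma\nu\Delta]=\kappa\sigma^2$ and

$$E\Delta^2=\frac{2\kappa^2\sigma^2}{1+\lambda}=2a\sigma^2 .$$

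Finally, $E\xi_1^2=E\xi_0^2$ gives $2E[\xi_0\Delta]=-E\Delta^2$. Likewise $E\xi_1^4=E\xi_0^4$ gives $4E[\xi_0^3\Delta]=-6E\Delta^2+O(\sigma^3)$. ∎
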